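\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exmpl}{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Gr}[2]{\mathbb{G}r(#1,\C^{#2})}
\newcommand{\cp}{\operatorname{cp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Exp}{\operatorname{E}}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\D}{\mathbf D}
\newcommand{\E}{\mathbf E}\newcommand{\F}{\mathbf F}\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}\newcommand{\J}{\mathbf J}\newcommand{\Q}{\mathbf Q}
\newcommand{\U}{\mathbf U}\newcommand{\V}{\mathbf V}\newcommand{\W}{\mathbf W}
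\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}
\newcommand{\bP}{\mathbf P}\newcommand{\bR}{\mathbf R}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bGamma}{\boldsymbol\Gamma}

\title{Half--dimensional Grassmannian codes with asymptotically optimal coding gain at polynomially growing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chordal product of two subspaces is the product of the squared sines of their principal angles. For $K$ subspaces of dimension $M$ in $\C^{2M}$, the Gilbert--Varshamov bound guarantees a minimal chordal product $\delta$ of at most $1/K$. We prove that for all $M,K\geq2$ there are codes with
\[
\delta\geq 4^{-M}K^{-2/M}\exp\left(-C(\log K)^{5/6}\log^2M\right),
\]
where $C$ is an absolute constant. Together with a converse bound, this shows that the optimal coding gain $\delta^{1/M}$ tends to $1/4$ when $M\to\infty$, $(\log K)/M\to\infty$ and $\log K\leq M^{6/5}/\log^3M$. It also gives the exponential order of the minimal chordal product energy in that range. The codes combine a large random part with a small algebraic part that keeps every pair of codewords transversal.
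\end{abstract}

\section{Introduction and statement of the main results}
Fix positive integers $M$ and $T\geq2M$. A {\em code} is a list $[\X_1],\ldots,[\X_K]$ of points in the Grassmannian $\Gr MT$, where $[\X]$ stands for the column span of a full--rank $T\times M$ matrix $\X$. The {\em chordal product} of two points with principal angles $\theta_1,\ldots,\theta_M$ is
\begin{equation}\label{eq:cp}
\cp(\X,\Y)=\prod_{m=1}^M\sin^2\theta_m=\frac{\det\left((\X\;\Y)^H(\X\;\Y)\right)}{\det(\X^H\X)\det(\Y^H\Y)},
\end{equation}
which equals $\det(\I_M-\X^H\Y\Y^H\X)$ if $\X$ and $\Y$ have orthonormal columns. We are interested in the optimal chordal product and in the minimal energy with parameter $N\geq1$:
\[
\delta(M,T,K)=\max\;\min_{i\neq j}\cp(\X_i,\X_j),\qquad
\mathcal E_N(M,T,K)=\min\;\sum_{i\neq j}\cp(\X_i,\X_j)^{-N},
\]
the outer extrema being taken over all codes with $K$ points. \'Alvarez-Vizoso, Beltr\'an, Cuevas, Santamar\'ia, Tu\v cek and Peters \cite{ABC} proposed the study of these quantities and proved a Gilbert--Varshamov bound for the first one. Here we show that for $T=2M$ and large $M$ that bound can be improved by a power of $\log K$ in the exponent. We first explain what this means for communications.

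\subsection{Coding gain and rate in information theory}\label{sec:context}
In a noncoherent Rayleigh channel with $M$ transmit antennas, $N$ receive antennas and coherence time $T$, a code with $K$ points carries $R=(\log_2K)/T$ bits per channel use \cite{HM}. As the signal--to--noise ratio $\rho$ grows, the probability of mistaking $[\X_i]$ for $[\X_j]$ is asymptotically proportional to $\rho^{-MN}\cp(\X_i,\X_j)^{-N}$, provided that the chordal product is nonzero, see \cite[Section 1.1]{ABC}. Hence, if $\delta$ is the minimal chordal product of the code, the {\em coding gain} $\delta^{1/M}$ acts as a factor multiplying $\rho$. The shortest coherence time that allows $\delta>0$ is $T=2M$. How fast can the rate grow with the number of antennas, in this case, if the coding gain must stay bounded below? There are two standard sources of codes.

\subsubsection{Random codes}
We will use the following two results.
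\begin{itemize}
\item[(a)] \cite[Theorem 1]{ABC} If $[\Y]$ is fixed and $[\X]$ is uniformly distributed in $\Gr MT$, then $\cp(\X,\Y)$ has the law of a product $z_0\cdots z_{M-1}$ of independent variables $z_a\sim\mathrm{Beta}(T-2M+1+a,M)$.
\item[(b)] \cite[Corollary 3]{ABC} If $F$ is the distribution function of that product, then $\delta(M,T,K)\geq\delta_{GV}:=F^{-1}(1/K)$.
\end{itemize}
Take $T=2M$. The distribution function of $z_0$ is $1-(1-x)^M$, which lies between $x$ and $Mx$, and $\prod_{a\geq1}\Exp[z_a^{-1}]=\prod_{a=1}^{M-1}(M+a)/a\leq4^M$. Conditioning on $z_1,\ldots,z_{M-1}$ we get $x\leq F(x)\leq M4^Mx$ on $[0,1]$, that is,
\begin{equation}\label{eq:GV}
\frac{4^{-M}}{MK}\leq\delta_{GV}\leq\frac1K.
\end{equation}
The guaranteed coding gain is therefore at most $4^{-R}$. Each bit costs $6$ dB, no matter how many antennas are available.

\subsubsection{Algebraic codes}
Division algebras provide large sets of square matrices whose differences have nonzero integer determinants. Their graphs give, for $M\geq2$ and an absolute constant $C$,
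\begin{equation}\label{eq:CDA}
\delta(M,2M,K)\geq M^{-CM}K^{-2/M},
\end{equation}
see Appendix \ref{sec:CDA}. The dependence on $K$ is much better than in \eqref{eq:GV}, but normalizing the matrices costs a power of $M$ in the coding gain, so the guaranteed gain tends to zero at every rate.

\subsection{Main results of the paper}
We obtain a bound which keeps the factor $4^{-M}$ of \eqref{eq:GV}, while the loss $\log K$ in the exponent is replaced by a smaller power of $\log K$. All logarithms are natural unless a base is shown.

\begin{thm}\label{th:main}
There is an absolute constant $C$ such that, for all $M\geq2$, $T\geq2M$ and $K\geq2$,
\[
\delta(M,T,K)\geq4^{-M}K^{-2/M}\exp\left(-C(\log K)^{5/6}\log^2M\right).
\]
\end{thm}

For $T=2M$, the coding gain thus falls short of $1/4$ by at most $O(R^{5/6}M^{-1/6}\log^2M+R/M)$ dB. The value $1/4$ cannot be improved at unbounded rates, so both extremal problems are solved to exponential order in the following range.

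\begin{cor}\label{cor:limit}
Let $M\to\infty$, and let $T\geq2M$ and $K$ depend on $M$ in such a way that
\[
\frac TM\to2,\qquad\frac{\log K}M\to\infty,\qquad\log K\leq\frac{M^{6/5}}{\log^3M}.
\]
Then
\[
\delta(M,T,K)^{1/M}\to\frac14\qquad\text{and}\qquad
\left(\frac{\mathcal E_N(M,T,K)}{K(K-1)}\right)^{1/(MN)}\to4,
\]
the second limit being uniform in $N\geq1$.
\end{cor}

By contrast, it follows from (a) that for $T=2M$ the expected energy of independent uniform points is infinite for every $N\geq1$.

The theorem also applies to differential modulation \cite{HS}, where a constellation of unitary $n\times n$ matrices $\U_1,\ldots,\U_K$ is rated by its {\em diversity product} $\frac12\min_{i\neq j}|\det(\U_i-\U_j)|^{1/n}$.

\begin{cor}\label{cor:unitary}
As $M\to\infty$, there are constellations of $\lfloor\exp(M^{6/5}/\log^3M)\rfloor$ unitary matrices of size $2M$ with diversity product at least $\frac12-o(1)$.
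\end{cor}

\begin{exmpl}
Let $T=2M$ and $K=\lceil\exp(M^{11/10})\rceil$. The coding gain guaranteed by the Gilbert--Varshamov bound is at most $\exp(-M^{1/10})$, and the one guaranteed by \eqref{eq:CDA} is a negative power of $M$. Theorem \ref{th:main} gives $\frac14-O(M^{-1/12}\log^2M)$.
\end{exmpl}

\begin{rmk}
A factor $K^{-c/M}$ is needed in Theorem \ref{th:main}. Indeed, every point of $\Gr M{2M}$ contains a line of a fixed subspace $\C^{M+1}$, and the chordal product is at most the squared sine of the angle between two such lines. A ball of angular radius $\theta$ in $\Gr1{M+1}$ has measure $\sin^{2M}\theta$, so comparing volumes yields $\delta(M,2M,K)\leq4K^{-1/M}$. A coding gain bounded below thus forces $\log K=O(M^2)$. We do not know whether the order $M^2$ can be reached, and we do not claim that the exponents $5/6$ and $6/5$ are optimal.
\end{rmk}

\subsection{Historical discussion}
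The chordal product goes back to the work of Hochwald and Marzetta \cite{HM}, and the diversity product to that of Hochwald and Sweldens \cite{HS}. Gilbert--Varshamov bounds for the chordal distance are found in \cite{BN}. The closest work to ours is \cite{ABC}, whose distributional result (a) is one of our tools. For unitary constellations, there are constructions from finite groups \cite{SHHS}, and upper bounds from sphere packing \cite{HR} and from linear programming \cite{CD}. Division algebra codes were developed in \cite{SRS}, and versions with nonvanishing determinant for every size in \cite{EKPKL,ESK}; Appendix \ref{sec:CDA} is only a quantitative form of that construction. We have not found in the literature any family with $T=2M$, coding gain bounded below and $\log K\geq M^{1+c}$ for some $c>0$.

Three further ideas are borrowed. Comparing two binary words by a binary search with approximate equality tests is standard in communication complexity, see Nisan \cite{Nisan}. Writing an iterated matrix product as a Schur complement is a form of Valiant's reduction of formulas to determinants \cite{Valiant}. The converse bound in Section \ref{sec:cors} is Welch's tensor power argument \cite{Welch} applied to projections. Our contribution is the construction of definite Schur complements in Proposition \ref{prop:definite}, and its use to complete a random code.

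\section{Proof of Theorem \ref{th:main}}\label{sec:main}
From now on $C$ denotes a positive absolute constant which may change from line to line, and $\|\cdot\|$ is the Euclidean or the operator norm.

The plan is as follows. Random codes are much better in $\Gr p{2p+s}$ than in $\Gr p{2p}$, since the factor $1/K$ becomes $K^{-O(1/s)}$. The direct sum of a point of $\Gr p{2p+s}$ and its orthogonal complement is half--dimensional, but any two such sums meet in dimension at least $s$. We remove these intersections by shearing each codeword. The intersection depends on the pair, so we need the effect of the shears to be nondegenerate on a subspace that is not known in advance. A definite form has this property. The next result, proved in Section \ref{sec:definite}, supplies one for every pair at once.

\begin{prop}\label{prop:definite}
Let $r\geq2$ and $K\geq2$ be integers. There are an integer $q$, with $2r\leq q\leq Cr^5\log^{10}r$, and matrices
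\[
\U_i\in\C^{2r\times q},\qquad\D_i\in\C^{q\times q},\qquad\V_i\in\C^{q\times2r},\qquad1\leq i\leq K,
\]
of norm at most $r^C$, with the following property. If $i\neq j$ and $\U=\U_i-\U_j$, $\D=\D_i-\D_j$, $\V=\V_i-\V_j$, then:
\begin{enumerate}
\item $|\det\D|\geq r^{-Cq}K^{-1/r}$.
\item $\U\D^{-1}\V$ is Hermitian, and its eigenvalues all have the same sign and modulus at least $\frac12K^{-C/r^2}$.
\end{enumerate}
\end{prop}

\subsection{The random part}
Let $\bPi_k$ be the orthogonal projection of $\C^n$ onto its first $k$ coordinates.

\begin{lem}\label{lem:random}
Let $p\geq s\geq1$, $n=2p+s$ and $K\geq2$. There are $\A_1,\ldots,\A_K\in\C^{n\times p}$ with orthonormal columns such that, for all $i\neq j$,
\[
\cp(\A_i,\A_j)\geq4^{-p}K^{-2/s}\qquad\text{and}\qquad\det(\Q_{ij}^H\bPi_{2s}\Q_{ij})\geq n^{-s}K^{-2/s},
\]
where the columns of $\Q_{ij}\in\C^{n\times s}$ are an orthonormal basis of $([\A_i]+[\A_j])^\perp$.
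\end{lem}

\begin{proof}
Choose the $[\A_i]$ independently and uniformly. By (a) and the moments of the beta distribution,
\[
\Exp\left[\cp(\A_i,\A_j)^{-s}\right]=\prod_{a=0}^{p-1}\prod_{b=1}^s\frac{p+a+b}{a+b}\leq\binom{2p}p^s\leq4^{ps}.
\]
Next, let $\W$ be a $k\times s$ matrix of independent standard complex Gaussians, with $k\geq2s$. By Gram--Schmidt, $\det(\W^H\W)$ is a product of independent gamma variables of shapes $k,k-1,\ldots,k-s+1$, so
\[
\mu_k:=\Exp\left[\det(\W^H\W)^{-s}\right]=\prod_{a=0}^{s-1}\prod_{b=1}^s\frac1{k-a-b}\in\left[k^{-s^2},1\right].
\]
Take $k=n$. The matrix $\Q=\W(\W^H\W)^{-1/2}$ is independent of $\W^H\W$, and
\[
\det(\W^H\bPi_{2s}\W)=\det(\Q^H\bPi_{2s}\Q)\det(\W^H\W).
\]
Both $[\Q]$ and $[\Q_{ij}]$ are uniform in $\Gr sn$ by unitary invariance, whence
\[
\Exp\left[\det(\Q_{ij}^H\bPi_{2s}\Q_{ij})^{-s}\right]=\mu_{2s}/\mu_n\leq n^{s^2}.
\]
By Markov's inequality, each of the $2\binom K2<K^2$ required inequalities fails with probability at most $K^{-2}$. They therefore hold simultaneously with positive probability.
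\end{proof}

\begin{lem}\label{lem:det}
Let $n=2p+s$, and let $\A,\A'\in\C^{n\times p}$ have orthonormal columns, with $[\A]\cap[\A']=\{0\}$. Let $\B$, $\B'$ and $\Q$ be orthonormal bases of $[\A]^\perp$, $[\A']^\perp$ and $([\A]+[\A'])^\perp$. Then, for every $\bSigma\in\C^{n\times n}$,
\[
\left|\det\begin{pmatrix}\A&\bSigma\B&\A'&0\\0&\B&0&\B'\end{pmatrix}\right|=\cp(\A,\A')\,\left|\det(\Q^H\bSigma\Q)\right|.
\]
\end{lem}

\begin{proof}
The left--hand side does not depend on the choice of the orthonormal bases, so we may take $\B=(\tilde\B\;\Q)$ and $\B'=(\tilde\B'\;\Q)$. Subtract the columns $\binom0\Q$ from the columns $\binom{\bSigma\Q}\Q$. After reordering the columns, the matrix is block triangular with diagonal blocks $(\A\;\A'\;\bSigma\Q)$ and $(\tilde\B\;\tilde\B'\;\Q)$. Multiply these on the left by the unitary matrices $(\A\;\tilde\B\;\Q)^H$ and $(\A'\;\tilde\B'\;\Q)^H$, respectively. Both become block triangular, with determinants $\det(\tilde\B^H\A')\det(\Q^H\bSigma\Q)$ and $\det(\A'^H\tilde\B)$. Finally, $\A'^H\tilde\B\tilde\B^H\A'=\I_p-\A'^H\A\A^H\A'$, so $|\det(\tilde\B^H\A')|^2=\cp(\A,\A')$.
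\end{proof}

\subsection{The code}

\begin{prop}\label{prop:code}
Let $r$, $K$ and $q$ be as in Proposition \ref{prop:definite}. If $M\geq q+3r$, then
\[
\delta(M,2M,K)\geq4^{-M}M^{-Cq}K^{-C/r}.
\]
\end{prop}

\begin{proof}
Put $n=M-q\geq3r$, and write $n=2p+s$ with $s\in\{r-1,r\}$. Then $p\geq s\geq r/2$. Take $\A_i$ from Lemma \ref{lem:random}, and let $\B_i$ be an orthonormal basis of $[\A_i]^\perp$. Let $\E$ consist of the first $2r$ columns of $\I_n$. With the matrices of Proposition \ref{prop:definite}, define
\[
\X_i^0=\begin{pmatrix}\A_i&0&0\\0&0&0\\0&\B_i&0\\0&0&\I_q\end{pmatrix},\qquad
\Z_i=\begin{pmatrix}0&\E\U_i\\\V_i\E^H&\D_i\end{pmatrix},\qquad
\X_i=\begin{pmatrix}\I_M&\Z_i\\0&\I_M\end{pmatrix}\X_i^0.
\]
The block rows of $\X_i^0$ have heights $n,q,n,q$, and its block columns have widths $p,p+s,q$. Thus $\X_i^0$ is $2M\times M$ with orthonormal columns, and $[\X_i]\in\Gr M{2M}$.

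We first bound the denominator of \eqref{eq:cp}. The matrix $\X_i-\X_i^0$ has rank at most $q+2r\leq2q$ and norm at most $3r^C$. Hence at most $2q$ singular values of $\X_i$ exceed $1$, and none exceeds $1+3r^C$. As $r\leq M$,
\begin{equation}\label{eq:denominator}
\det(\X_i^H\X_i)\leq M^{Cq}.
\end{equation}

For the numerator, fix $i\neq j$ and let $\U,\D,\V$ be the differences in Proposition \ref{prop:definite}. Multiplying on the left by the inverse of the $j$--th shear, which has determinant $1$, we find
\[
\det(\X_i\;\X_j)=\det\begin{pmatrix}
\A_i&0&\E\U&\A_j&0&0\\
0&\V\E^H\B_i&\D&0&0&0\\
0&\B_i&0&0&\B_j&0\\
0&0&\I_q&0&0&\I_q
\end{pmatrix}.
\]
The last block row and column can be deleted. Taking the Schur complement of $\D$ in what remains gives the matrix of Lemma \ref{lem:det}, with $\bSigma=-\E\U\D^{-1}\V\E^H$. Therefore
\[
|\det(\X_i\;\X_j)|=|\det\D|\,\cp(\A_i,\A_j)\,\left|\det(\Q_{ij}^H\bSigma\Q_{ij})\right|.
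\]
Let $\lambda=\frac12K^{-C/r^2}$ be the eigenvalue bound of Proposition \ref{prop:definite}. For one choice of sign we have $\pm\bSigma\geq\lambda\bPi_{2r}\geq\lambda\bPi_{2s}$ as Hermitian forms. So the last factor is at least $\lambda^s\det(\Q_{ij}^H\bPi_{2s}\Q_{ij})$, and
\begin{align*}
|\det(\X_i\;\X_j)|&\geq r^{-Cq}K^{-1/r}\cdot4^{-p}K^{-2/s}\cdot2^{-s}K^{-Cs/r^2}\cdot n^{-s}K^{-2/s}\\
&\geq2^{-M}M^{-Cq}K^{-C/r}.
\end{align*}
Here we used $2p+s\leq M$ and $r/2\leq s\leq r\leq q$. The claim follows from \eqref{eq:cp} and \eqref{eq:denominator}.
\end{proof}

\subsection{Choice of the parameter}
Embedding $\C^{2M}$ in $\C^T$ preserves chordal products, so we may assume that $T=2M$. Set
\[
\Lambda=(\log K)^{5/6}\log^2M,\qquad r=\left\lfloor\frac{(\log K)^{1/6}}{\log^2M}\right\rfloor.
\]
We must show that $\delta(M,2M,K)\geq4^{-M}K^{-2/M}e^{-C\Lambda}$.

If $r\leq1$, then $\log K\leq2\Lambda$. Also $\log M\leq C\Lambda$ because $M,K\geq2$, so (b) and \eqref{eq:GV} suffice.

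If $r\geq2$, we have
\begin{equation}\label{eq:r}
\frac{\log K}r\leq2\Lambda,\qquad r^5\log^{12}M\leq\Lambda.
\end{equation}
When $r>M$, the second inequality gives $M\log M\leq C\Lambda$, and \eqref{eq:CDA} suffices. When $r\leq M$, it shows that the integer $q$ of Proposition \ref{prop:definite} satisfies $q\log M\leq Cr^5\log^{11}M\leq C\Lambda$. If now $M<q+3r$, then $M\leq3q$, so again $M\log M\leq C\Lambda$ and we use \eqref{eq:CDA}. Otherwise, Proposition \ref{prop:code} and \eqref{eq:r} give $\delta(M,2M,K)\geq4^{-M}e^{-C\Lambda}$. This proves Theorem \ref{th:main}.

\section{Differences with a definite Schur complement}\label{sec:definite}
We now prove Proposition \ref{prop:definite}. Exchanging $i$ and $j$ changes the sign of $\U\D^{-1}\V$, so the construction has to decide which of the two indices comes first. We start with a scalar polynomial that does so.

\subsection{A polynomial that compares two indices}
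The product in the next lemma has few factors, and its lower bound decays like a very small power of $K$.

\begin{lem}\label{lem:compare}
Let $h\geq1$ and $K\geq2$ be integers, and let $L=2^h$. There are positive integers $w_0,\ldots,w_{2h+1}$, with $w_0=w_{2h+1}=1$ and $\sum_tw_t\leq Ch^3L$, and real matrices $\F_{i,t}\in\R^{w_{t-1}\times w_t}$ of norm at most $4\sqrt L$, for $1\leq i\leq K$ and $1\leq t\leq2h+1$, such that the numbers
\[
f_{ij}=(\F_{i,1}-\F_{j,1})(\F_{i,2}-\F_{j,2})\cdots(\F_{i,2h+1}-\F_{j,2h+1})
\]
satisfy $|f_{ij}|\geq\frac12K^{-Ch^2/L}$ whenever $i\neq j$.
\end{lem}

\begin{proof}
Put $\varepsilon=1/(20h)$ and, for $0\leq g\leq h$, put $b_g=2^{h-g}$ and $d_g=3b_g/\varepsilon^2$.

{\em Step 1: equality tests.} There is a map $c_g:\{0,1\}^{b_g}\to\R^{d_g}$ with $\|c_g(x)\|\leq1$ and
\begin{equation}\label{eq:equality}
\left|\,\|c_g(x)-c_g(x')\|^2-1\right|\leq\varepsilon\qquad\text{for }x\neq x'.
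\end{equation}
Indeed, choose all coordinates independently and uniformly in $\{\pm(2d_g)^{-1/2}\}$. The squared distance is then $2/d_g$ times a binomial variable with parameters $d_g$ and $1/2$. By Hoeffding's inequality, \eqref{eq:equality} fails for a given pair with probability at most $2e^{-\varepsilon^2d_g/2}=2e^{-3b_g/2}$. There are fewer than $4^{b_g}/2$ pairs, and $4e^{-3/2}<1$.

{\em Step 2: the polynomial.} Let $\nu$ run over the binary words of length $|\nu|\leq h$, including the empty word $\emptyset$. Consider the real vector space whose elements $\xi$ consist of a vector $z_\nu\in\R^{d_{|\nu|}}$ for each $\nu$, and a number $y_\nu$ for each $\nu$ of length $h$. Let $\|\xi\|_*$ be the largest of all the $\|z_\nu\|$ and $|y_\nu|$. Define $f_\nu=y_\nu$ if $|\nu|=h$, and otherwise
\begin{equation}\label{eq:recursion}
\begin{split}
f_\nu&=\|z_{\nu0}\|^2f_{\nu0}+\left(\|z_\nu\|^2-\|z_{\nu0}\|^2\right)f_{\nu1}\\
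&=\begin{pmatrix}z_{\nu0}^\top&z_\nu^\top\end{pmatrix}
\begin{pmatrix}z_{\nu0}&-z_{\nu0}\\0&z_\nu\end{pmatrix}
\begin{pmatrix}f_{\nu0}\\f_{\nu1}\end{pmatrix}.
\end{split}
\end{equation}
For $0\leq g<h$, let $\F_{2g+1}(\xi)$ and $\F_{2g+2}(\xi)$ be the block diagonal matrices formed by the first and by the second factors of the last product, as $\nu$ runs lexicographically over the words of length $g$. Let $\F_{2h+1}(\xi)$ be the column of the $y_\nu$. These matrices are linear in $\xi$, they have norm at most $2\sqrt L\,\|\xi\|_*$, and
\[
f(\xi):=f_\emptyset=\F_1(\xi)\cdots\F_{2h+1}(\xi).
\]
In particular $f$ is homogeneous of degree $2h+1$. The sizes are $w_{2g}=2^g$ for $g\leq h$ and $w_{2g+1}=2^g(d_g+d_{g+1})=1800h^2L$ for $g<h$, so their sum is at most $Ch^3L$.

{\em Step 3: words of length $L$.} Index the entries of $x\in\{0,1\}^L$ by the binary words of length $h$, in lexicographic order. Let $x|_\nu$ be the block of entries whose index starts with $\nu$. Define $\xi(x)$ by $z_\nu=c_{|\nu|}(x|_\nu)$ and $y_\nu=x_\nu$, so that $\|\xi(x)\|_*\leq1$. We claim that
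\begin{equation}\label{eq:robust}
|f(\xi(x)-\xi(x')+e)|\geq\frac12\qquad\text{if }x\neq x'\text{ and }\|e\|_*\leq\varepsilon/5.
\end{equation}
Evaluate $z_\nu$ and $f_\nu$ at this point. Let $\sigma_\nu\in\{0,\pm1\}$ be the first nonzero entry of $x|_\nu-x'|_\nu$, or $0$ if there is none. For $|\nu|<h$,
\begin{equation}\label{eq:ideal}
\sigma_\nu=|\sigma_{\nu0}|\,\sigma_{\nu0}+\left(|\sigma_\nu|-|\sigma_{\nu0}|\right)\sigma_{\nu1},
\end{equation}
where the two coefficients are nonnegative and add up to at most $1$. By \eqref{eq:equality},
\[
\left|\,\|z_\nu\|^2-|\sigma_\nu|\,\right|\leq\varepsilon+\frac{4\varepsilon}5+\frac{\varepsilon^2}{25}\leq2\varepsilon.
\]
The coefficients in \eqref{eq:recursion} and \eqref{eq:ideal} therefore differ by at most $2\varepsilon$ and $4\varepsilon$. The errors $\Delta_g=\max_{|\nu|=g}|f_\nu-\sigma_\nu|$ thus satisfy $\Delta_h\leq\varepsilon$ and $\Delta_g\leq\Delta_{g+1}+6\varepsilon(1+\Delta_{g+1})$. It follows that
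\[
1+\Delta_0\leq(1+6\varepsilon)^h(1+\varepsilon)\leq\exp(7/20)<\frac32,
\]
which proves \eqref{eq:robust} because $|\sigma_\emptyset|=1$.

{\em Step 4: longer words.} Let $J=\lceil(\log_2K)/L\rceil$, and label the indices $i$ by distinct sequences $(x_{i,0},\ldots,x_{i,J-1})$ of elements of $\{0,1\}^L$. With $\eta=\varepsilon/20=1/(400h)$, put
\[
\xi_i=\sum_{a=0}^{J-1}\eta^a\xi(x_{i,a}),\qquad\F_{i,t}=\F_t(\xi_i).
\]
Since $\|\xi_i\|_*\leq2$, the norms are as claimed, and by linearity $f_{ij}=f(\xi_i-\xi_j)$. If $a$ is the first position where the labels of $i$ and $j$ differ, then
\[
\xi_i-\xi_j=\eta^a\left(\xi(x_{i,a})-\xi(x_{j,a})+e\right),\qquad\|e\|_*\leq\frac{2\eta}{1-\eta}\leq\frac\varepsilon5.
\]
Using homogeneity, \eqref{eq:robust} and $a\leq(\log_2K)/L$, we conclude that
\[
|f_{ij}|\geq\frac12\eta^{(2h+1)a}\geq\frac12K^{-(2h+1)\log_2(400h)/L}\geq\frac12K^{-Ch^2/L}.\qedhere
\]
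\end{proof}

\subsection{Proof of Proposition \ref{prop:definite}}
An iterated product is a corner of the inverse of a block bidiagonal matrix with identity blocks on the diagonal. Constant blocks are of no use here, since they cancel in differences. We replace them by a division algebra code acting on a second tensor factor.

Let $h$ be the least positive integer with $2^h\geq r^2h^2$. Then $2\leq h\leq C\log r$, and by minimality $L=2^h\leq2r^2h^2$. Apply Lemma \ref{lem:compare} and set
\[
w=\sum_{t=1}^{2h}w_t,\qquad m=rw,\qquad q=mw=rw^2.
\]
We have $2\leq w\leq Cr^2h^5$, so $2r\leq m\leq q\leq Cr^5\log^{10}r$. Take $\G_1,\ldots,\G_K\in\C^{m\times m}$ from Lemma \ref{lem:CDA} in the appendix, and let $\J$ consist of the first $2r$ columns of $\I_m$.

Identify $\C^q$ with $\bigoplus_{t=1}^{2h}\C^{w_t}\otimes\C^m$. Let $\D_i$ be block upper bidiagonal, with blocks
\[
(\D_i)_{t,t}=\begin{cases}\I_{w_t}\otimes\G_i^H&\text{if }t\leq h,\\\I_{w_t}\otimes\G_i&\text{if }t>h,\end{cases}
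\qquad\qquad(\D_i)_{t,t+1}=-\F_{i,t+1}\otimes\I_m.
\]
Let $\U_i$ be the block row whose first block is $\F_{i,1}\otimes\J^H$, and let $\V_i$ be the block column whose last block is $\F_{i,2h+1}\otimes\J$, all their other blocks being zero. These matrices have norm at most $1+4\sqrt L\leq r^C$.

Fix $i\neq j$ and write $\G=\G_i-\G_j$. By Lemma \ref{lem:CDA}, and since $m\leq r^C$,
\[
|\det\D|=|\det\G|^w\geq m^{-Cmw}K^{-w/m}\geq r^{-Cq}K^{-1/r},
\]
which is the first assertion. By back substitution, the block of $\D^{-1}$ in position $(1,2h)$ is
\[
\left[(\F_{i,2}-\F_{j,2})\cdots(\F_{i,2h}-\F_{j,2h})\right]\otimes\left[(\G^H)^{-h}\G^{-h}\right],
\]
and hence
\[
\U\D^{-1}\V=f_{ij}\,(\G^{-h}\J)^H(\G^{-h}\J).
\]
Now $\|\G\|\leq1$, so $(\G^{-h}\J)^H(\G^{-h}\J)\geq\I_{2r}$. The number $f_{ij}$ is real, and $|f_{ij}|\geq\frac12K^{-C/r^2}$ because $L\geq r^2h^2$. This is the second assertion, and the proposition is proved.

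\section{Proof of Corollaries \ref{cor:limit} and \ref{cor:unitary}}\label{sec:cors}
We need a bound in the opposite direction.

\begin{lem}\label{lem:converse}
Let $T\geq2M$, let $\kappa\geq1$ be an integer and assume that $K\geq2(1+\kappa)^{T-M}$. Then
\[
\frac{\mathcal E_1(M,T,K)}{K^2}\geq\frac14\binom{2M}M\left(\frac\kappa{1+\kappa}\right)^M(1+\kappa)^{-(T-2M+1)}.
\]
\end{lem}

\begin{proof}
Given a code, let $\bP_i$ be the orthogonal projection onto $[\X_i]$. Put $k=\kappa M$, and let $\bR_i$ be the restriction of $\bP_i^{\otimes k}$ to the symmetric tensors. This is an orthogonal projection of rank $a=\binom{M+k-1}k$ in a space of dimension $b=\binom{T+k-1}k$.

The trace of $\bR_i\bR_j$ is the sum of all monomials of degree $k$ in the eigenvalues of $\bP_i\bP_j$, that is, in $\cos^2\theta_1,\ldots,\cos^2\theta_M$. It is therefore at most $\prod_m(1-\cos^2\theta_m)^{-1}=\cp(\X_i,\X_j)^{-1}$. By Cauchy--Schwarz, $\tr\big((\sum_i\bR_i)^2\big)\geq(Ka)^2/b$. Moreover,
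\[
\frac ba=\prod_{t=M}^{T-1}\frac{k+t}t\leq(1+\kappa)^{T-M}\leq\frac K2.
\]
Removing the terms with $i=j$, we obtain
\[
\sum_{i\neq j}\cp(\X_i,\X_j)^{-1}\geq\frac{K^2a^2}b-Ka\geq\frac{K^2a^2}{2b}.
\]
To finish, write
\[
\frac{a^2}b=\frac1{1+\kappa}\;\prod_{t=1}^{M-1}\frac{M+t}t\;\prod_{t=1}^{M-1}\frac{k+t}{k+M+t}\;\prod_{t=2M}^{T-1}\frac t{k+t}.
\]
The first product is $\frac12\binom{2M}M$. Each factor of the second is at least $\kappa/(1+\kappa)$, and each factor of the third is at least $1/(1+\kappa)$.
\end{proof}

Under the hypotheses of Corollary \ref{cor:limit}, the power mean inequality gives, for every $N\geq1$,
\[
\left(\frac{\mathcal E_1(M,T,K)}{K(K-1)}\right)^{1/M}\leq\left(\frac{\mathcal E_N(M,T,K)}{K(K-1)}\right)^{1/(MN)}\leq\delta(M,T,K)^{-1/M}.
\]
For each fixed $\kappa$, Lemma \ref{lem:converse} applies when $M$ is large, and shows that the lower limit of the left--hand side is at least $4\kappa/(1+\kappa)$. As $\kappa$ is arbitrary, it is at least $4$. On the other hand, $(\log K)^{5/6}\log^2M\leq M/\sqrt{\log M}$ and $(\log K)/M=o(M)$. By Theorem \ref{th:main}, the upper limit of the right--hand side is then at most $4$. This proves Corollary \ref{cor:limit}.

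For Corollary \ref{cor:unitary}, take the code of Theorem \ref{th:main} with $T=2M$ and $K=\lfloor\exp(M^{6/5}/\log^3M)\rfloor$, represented by matrices $\X_i$ with orthonormal columns. Consider the unitary matrices $\I_{2M}-2\X_i\X_i^H$. Since
\[
\X_i\X_i^H-\X_j\X_j^H=(\X_i\;\;\X_j)(\X_i\;\;{-\X_j})^H,
\]
the determinant of the difference of two of them has modulus $2^{2M}\cp(\X_i,\X_j)$. Their diversity product is thus $\min_{i\neq j}\cp(\X_i,\X_j)^{1/(2M)}\geq\frac12-o(1)$.

\appendix
\section{Division algebra codes of every size}\label{sec:CDA}
The following construction is well known \cite{SRS,EKPKL,ESK}. We include it to make the dependence on the size explicit.

\begin{lem}\label{lem:CDA}
For all integers $m,K\geq2$ there are $\G_1,\ldots,\G_K\in\C^{m\times m}$ with $\|\G_i\|\leq1/2$ and
\[
|\det(\G_i-\G_j)|\geq m^{-Cm}K^{-1/m}\qquad\text{for }i\neq j.
\]
\end{lem}

\begin{proof}
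By Linnik's theorem \cite[Chapter 18]{IK}, there is a prime $\ell\equiv1\pmod m$ with $\ell\leq m^C$. Let $\mathbb L$ be the subfield of degree $m$ of $\mathbb Q(e^{2\pi i/\ell})$, let $\tau$ generate its Galois group, and let $\gamma\in\{1,\ldots,\ell-1\}$ be a primitive root modulo $\ell$.

The prime $\ell$ is totally ramified in $\mathbb L$. So if $\gamma^k$ is the norm of $x\in\mathbb L$, then $x$ is a unit at the only prime above $\ell$, and all its conjugates have the same residue in $\mathbb Z/\ell\mathbb Z$. Hence $\gamma^k$ is an $m$--th power modulo $\ell$, and $m$ divides $k$. Wedderburn's criterion \cite[Chapter 15]{Pierce} states that the cyclic algebra $(\mathbb L/\mathbb Q,\tau,\gamma)$ is a division algebra if none of $\gamma,\ldots,\gamma^{m-1}$ is a norm, and we have just verified this condition. In the usual representation, the elements of this algebra are the matrices
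\[
\sum_{c=0}^{m-1}\diag(x_c,\tau x_c,\ldots,\tau^{m-1}x_c)\,\bGamma^c,\qquad x_c\in\mathbb L,\qquad\bGamma=\begin{pmatrix}0&\I_{m-1}\\\gamma&0\end{pmatrix}.
\]
The determinant of such a matrix is its reduced norm, a rational number that vanishes only if all the $x_c$ do. It is an integer if the $x_c$ are algebraic integers.

Let $\omega\in\mathbb L$ be the relative trace of $e^{2\pi i/\ell}$. Its $m$ conjugates are sums over disjoint sets of primitive $\ell$--th roots of unity. They are therefore linearly independent over $\mathbb Q$, and their moduli add up to less than $\ell$. Take $x_c=\sum_{b=0}^{m-1}a_{bc}\tau^b\omega$ with integers $0\leq a_{bc}<K^{1/m^2}$. This gives at least $K$ matrices, each of norm at most $m\ell^2K^{1/m^2}$, whose differences have determinant of modulus at least $1$. Dividing them by $2m\ell^2K^{1/m^2}$ proves the lemma.
\end{proof}

Finally, take $m=M$ and $\X_i=\binom{\I_M}{\G_i}$. Then $|\det(\X_i\;\X_j)|=|\det(\G_i-\G_j)|$ and $\det(\X_i^H\X_i)\leq(5/4)^M$, so \eqref{eq:cp} gives \eqref{eq:CDA}.

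\end{document}
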